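# Where the Counter Attack Lands: Exact Return Rates after Targeted Carlini–Wagner Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attacking an adversarial image a second time often restores its original class. On CIFAR10, Rottmann et al. measured a return rate of 99.94% after untargeted Carlini–Wagner (CW) attacks, but only 73.32% after targeted ones. We derive an exact law for such rates. We study the CW gradient iteration with arbitrarily small Gaussian noise, returning its best successful iterate. At a local minimizer of the targeted problem, several classes can be tied. For every ReLU network with generic output biases, we prove that each tied class becomes the runner-up with limiting probability proportional to its Lagrange multiplier. Under an angle condition, the counter attack lands in this class. For orthonormal linear classifiers on Gaussian inputs, and for wide random ReLU networks of any fixed depth, the resulting return rate depends only on the number $c$ of classes. It is about 75% for $c=10$ and asymptotic to $\ln\ln c/(2\ln c)$. For the linear classifiers, no method asymptotically recovers the original class more often than the counter attack.

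## 1 Introduction

The prediction of a deep neural network can usually be changed by a very small perturbation of its input [2]. The CW attack [3] searches for the smallest such perturbation by minimizing a penalized distance. An untargeted attack accepts any new class, whereas a targeted attack prescribes one. The reference implementation outputs the successful iterate that came closest to the original image.

### 1.1 Detection and Recovery Methods

A *counter attack* applies a second attack to a suspicious input [4, 5]. If this attack is unusually short, the input has probably been attacked before. Rottmann, Maag, Peyron, Krejić and Gottschalk [1] give conditions under which this detector becomes perfect as the number of primary iterations grows.

The counter attack also produces a class. The *return rate* is the probability that this is the class predicted before the first attack. It is measured in [1, 4], and [1] points out that no guarantee is available for more than two classes. The appendix of [1] records the drop from 99.94% to 73.32% when the primary attack is targeted.

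### 1.2 Contribution

We ask with what probability the counter attack lands in a given class.

A targeted attack must beat all other classes at once, so its minimizer often lies where several decision boundaries meet. The outcome of the counter attack then depends on the vanishing optimization error of the first attack. We determine the law of the relevant part of this error and obtain the following results.

- **Return law.** Given convergence to a feasible local minimizer with multipliers $\lambda_i$, class $i$ is the runner-up with limiting probability $\lambda_i/\sum_j\lambda_j$. This holds for all hidden parameters and for almost all output biases and inputs. The limit does not depend on the noise level or on the parameters of the step size schedule (Theorem 3, Corollary 4).
- **Optimality.** For orthonormal linear classifiers and class-symmetric data, the counter attack is asymptotically optimal among all rules for recovering the class (Theorem 6).
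- **Explicit rates.** For Gaussian logits the rate is an explicit number $R_c$, with $R_{10}\approx0.75$ and $R_c\sim\ln\ln c/(2\ln c)$. Wide random ReLU networks have the same rate. For Gaussian mixtures, reliable return needs exactly twice the class separation that reliable classification needs (Theorems 7 and 8).

Our iteration is that of [1] with noise added and the box constraint omitted. For nonlinear networks we condition on convergence to a local minimizer. Whether other stationary points are avoided is a separate question, studied in [9, 10].

### 1.3 Related Work

Apart from [1], the closest work is that of Morimoto, Morita and Ono [6], who correct labels by re-attacking. Their analysis assumes that all but two logits are negligible, and they identify targeted attacks as a remaining difficulty. Other recovery rules are evaluated in [7, 8]. We know of no earlier formula for the return rate after a targeted attack.

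Limit theorems for constrained stochastic approximation, such as [11], describe Gaussian fluctuations along the active constraints. We need the transversal position of the *best* iterate, on a scale below one step. Exponential laws across active constraints are known for posterior densities [12], but that setting involves no selection along a trajectory.

Several of our tools are standard: the splitting into smooth and sharp directions (see [9]), Hajek's drift argument [13], and the description of the Plackett–Luce law [14] by competing exponentials. The projection in Section 2.4 and the distribution of its number of ties are classical in isotonic regression for the tree order [16].

## 2 Return by Counter Attack

Let $Z=Z^0+b:\mathbb R^n\to\mathbb R^c$ be the logit map, where $b$ is the output bias. We assume that $Z^0$ is continuous and affine on each of finitely many polytopes covering $\mathbb R^n$. This includes ReLU networks with convolutions, skip connections and max pooling. We write $\kappa(x)$ for the predicted class, $x_0$ for the original input and $i_0=\kappa(x_0)$. All norms are Euclidean.

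### 2.1 The Targeted CW Attack

Fix a target $t\ne i_0$, a confidence $\eta\ge0$ and a penalty $a>0$. Define
$$
\gamma_i=Z_t-Z_i-\eta,\qquad f=\max\{0,-\min_{i\ne t}\gamma_i\},\qquad F(x)=\|x-x_0\|^2+af(x). \tag{1}
$$
The feasible set is $\mathcal F=\{f=0\}$, and it does not contain $x_0$. The attack iterates
$$
x_{k+1}=x_k-\alpha_k\big(\nabla F(x_k)+\sigma\xi_k\big),\qquad \alpha_k=\alpha_0\Big(\frac{n_0}{n_0+k}\Big)^{\theta}. \tag{2}
$$
The $\xi_k$ are independent standard Gaussian vectors, and $\sigma>0$ is arbitrary. We assume $0<\alpha_0<\frac12$, $n_0>0$ and $\frac12<\theta\le1$. The schedule in [1] has $\theta=1$. The gradients exist almost surely for almost every $x_0$.

Let $K_0=K_0(K)\le K/2$ be a burn-in time. The *output* $y_K$ is the feasible iterate closest to $x_0$ among those with $K_0\le k\le K$. If there is none, we put $y_K=x_K$.

### 2.2 The CW Counter Attack

Given $y$ of class $t$, the counter attack of [1] runs gradient descent from $y$ on
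$$
\|x-y\|^2+a'\max\{0,\,Z_t(x)-\max_{i\ne t}Z_i(x)\}
$$
and stops at the first change of class. Let $\rho(y)=\arg\min_{i\ne t}\gamma_i(y)$ be the *runner-up*. With initial step size $\alpha'$, the first iterate is
$$
y+\alpha'a'\,\nabla(Z_{\rho(y)}-Z_t)(y). \tag{3}
$$
The counter attack thus heads for the runner-up, and we need the law of $\rho(y_K)$.

### 2.3 Theoretical Considerations

For $x^*\in\mathcal F$ let
$$
A=\{i\neq t:\gamma_i(x^*)=0\},\qquad D(x)=\|x-x_0\|^2-\|x^*-x_0\|^2 .
$$
We call $x^*$ a *regular minimizer* if $A\ne\emptyset$ and there is an orthogonal splitting $\mathbb R^n=V\oplus W\oplus U$ with the following property. For $x=x^*+v+w+u$ near $x^*$, and with $p=w+u$,
$$
\gamma_i(x)=\langle g_i,w\rangle+\psi_i(u)\qquad(i\in A), \tag{4}
$$
$$
D(x)=\sum_{i\in A}\lambda_i\gamma_i(x)+\chi(u)+\|v\|^2+\|p\|^2, \tag{5}
$$
$$
F(x)-F(x^*)=h(p)+\|v\|^2+\|p\|^2. \tag{6}
$$
Here $(g_i)_{i\in A}$ is a basis of $W$ and all $\lambda_i$ are positive. The functions $\psi_i,\chi,h$ are continuous, piecewise linear and positively homogeneous, with $\chi\ge0$ and $h(p)\ge h_0\|p\|$ for some $h_0>0$. The space $U$ accounts for kinks of the network at $x^*$. We set $\lambda_i=0$ for $i\notin A$ and $\Lambda=\sum_i\lambda_i$.

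The $\lambda_i$ are the Lagrange multipliers. Indeed, by (4) and (5), the $W$-component of $2(x^*-x_0)$ is $\sum\lambda_ig_i$, and that of every Clarke gradient $G_i\in\partial\gamma_i(x^*)$ is $g_i$. Hence
$$
2(x^*-x_0)=\sum_{i\in A}\mu_iG_i\quad\Longrightarrow\quad\mu_i=\lambda_i\ \text{ for all } i\in A. \tag{7}
$$

**Lemma 1.** *Fix $Z^0,t,\eta,a$. For almost every $b$ and almost every $x_0\notin\mathcal F$, the function $F$ has finitely many local minimizers, and every feasible one is regular.*

The proof is in Appendix A.1. From now on, fix a regular minimizer $x^*$. Write $x_k=x^*+v_k+w_k+u_k$ and $p_k=w_k+u_k$, and put
$$
E=\{x_k\to x^*\},\qquad \delta_k=\alpha_k/\ln^2k .
$$
Let $B$ be the set of points with $\|v\|<\varepsilon$ and $\|p\|<\varepsilon$. We take $\varepsilon$ so small that (4)–(6) hold on $B$ and $\gamma_j>0$ on $B$ for $j\notin A\cup\{t\}$.

The next lemma, proved in Appendix A.2, shows that every late iterate has a strong competitor shortly before it and shortly after it.

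**Lemma 2.** *We have $\mathbb P(E)>0$. Put $\ell_k=\lceil\ln^{3n+6}k\rceil$. Almost surely on $E$, for all large $k$, each of the intervals $[k-\ell_k,k)$ and $(k,k+\ell_k]$ contains an index $j$ with*
$$
x_j\in\mathcal F\quad\text{and}\quad D(x_j)\le\|v_k\|^2+\delta_k .
$$

For $s>0$ define the simplex $\Sigma(s)=\{\gamma\in(0,\infty)^A:\sum_i\lambda_i\gamma_i<s\}$.

**Theorem 3 (return law).** *Let $x^*$ be a regular minimizer. Assume that $K_0\to\infty$, or that $x^*$ is a global minimizer of $F$. Conditionally on $E$, the following hold as $K\to\infty$.*

*(a) Let $v,u$ be the $V$- and $U$-components of $y_K-x^*$, and let $\gamma=(\gamma_i(y_K))_{i\in A}$. There is a random $s>0$ such that $(v,u,s,\gamma)$ is at total variation distance $o(1)$ from a law under which $\gamma$, given $(v,u,s)$, is uniform on $\Sigma(s)$.*

*(b) For every $i\ne t$,*
$$
\mathbb P\big(\rho(y_K)=i\mid E\big)\longrightarrow\lambda_i/\Lambda .
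$$
*More generally, the ranking of the classes in $A$ by their logits converges in law to sampling without replacement with weights $\lambda_i$.*

*Proof.* We condition on everything except the $W$-component of the output. Constants $C$ do not depend on $k$ or $K$.

*Step 1: conditioning.* Fix a large $k\in[K_0,K]$. Let $\mathcal G_k$ be the σ-algebra generated by $v_k$, $u_k$ and all $x_j$ with $j\ne k$, including those with $j>K$. Then $E\in\mathcal G_k$. Let $S_k$ be the least value of $D$ among the other feasible iterates with index in $[K_0,K]$, or $\infty$ if there are none. Put $x(w)=x^*+v_k+w+u_k$ and
$$
O_k=\{w\in W:\ x(w)\in B,\ \ \gamma_i(x(w))>0\ \ (i\in A),\ \ D(x(w))<S_k\}.
$$
This open set is determined by $\mathcal G_k$. Up to a null event, $w_k\in O_k$ holds exactly when $x_k$ is the best feasible iterate and lies in $B$.

By the Markov property, the density of $w_k$ given $\mathcal G_k$ is proportional to $\exp(-\frac12\|\zeta^-(w)\|^2-\frac12\|\zeta^+(w)\|^2)$, where
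$$
\zeta^-(w)=\frac{x_{k-1}-\alpha_{k-1}\nabla F(x_{k-1})-x(w)}{\sigma\alpha_{k-1}},\qquad
\zeta^+(w)=\frac{x(w)-\alpha_k\nabla F(x(w))-x_{k+1}}{\sigma\alpha_k}.
$$
Let $E_k\in\mathcal G_k$ be the event that $E$ holds, that $S_k\le\|v_k\|^2+\delta_k$, and that some $w\in O_k$ satisfies $\|\zeta^\pm(w)\|<\ln k$ for both signs. Steps 2 and 3 take place on $E_k$.

*Step 2: the density is almost constant on $O_k$.* On $\mathcal F$ we have $D=F-F(x^*)$. By (6), every $w\in O_k$ therefore satisfies
$$
h_0\|w+u_k\|\le D(x(w))-\|v_k\|^2<\delta_k. \tag{8}
$$
The penalty vanishes near each such $x(w)$, so $\nabla F(x(w))=2(x(w)-x_0)$, whatever kinks the network has there. Hence $\zeta^\pm$ are Lipschitz on $O_k$ with constant $1/(\sigma\alpha_k)$. The logarithm of the density varies over $O_k$ by at most $C(\delta_k/\alpha_k)\ln k=C/\ln k$.

*Step 3: $O_k$ is almost a simplex.* Let $w^0\in W$ solve $\langle g_i,w^0\rangle=-\psi_i(u_k)$ for $i\in A$. By (8), $\|u_k\|$ and $\|w^0\|$ are at most $C\delta_k$. We use $\gamma_i=\langle g_i,w-w^0\rangle$ as affine coordinates on $W$ and set $s_k=S_k-D(x(w^0))$. By (5), $s_k\le\delta_k$ and $O_k\subset\Sigma(\delta_k)$.

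On $\Sigma(\delta_k)$ we have $\|w-w^0\|\le C\sum\lambda_i\gamma_i$. Thus $x(w)\in B$ there, and
$$
D(x(w))-D(x(w^0))=\sum_i\lambda_i\gamma_i+\langle w-w^0,w+w^0\rangle=(1+O(\delta_k))\sum_i\lambda_i\gamma_i .
$$
Since $O_k\neq\emptyset$, we get $s_k>0$ and
$$
\Sigma\big((1-C\delta_k)s_k\big)\subset O_k\subset\Sigma\big((1+C\delta_k)s_k\big).
$$
Combine this with Step 2. Given $\mathcal G_k$ and $w_k\in O_k$, the vector $(\gamma_i(x_k))_{i\in A}$ is within total variation distance $C/\ln k$ of the uniform law on $\Sigma(s_k)$.

*Step 4: summing over $k$.* Almost surely on $E$, Lemma 2 provides feasible iterates with index in $[K/2,K]$ for all large $K$, and their values of $D$ tend to zero. The index $k^*$ of the output tends to infinity. This is clear if $K_0\to\infty$. If $x^*$ is a global minimizer, it holds because almost surely every feasible iterate has $D>0$.

For large $K$, one of the two intervals of Lemma 2 next to $k^*$ lies in $[K_0,K]$. Hence $S_{k^*}\le\|v_{k^*}\|^2+\delta_{k^*}$. Moreover, $\zeta^-(w_k)=\xi_{k-1}$ and $\zeta^+(w_k)=\xi_k$ almost surely have norm below $\ln k$ for all large $k$.

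For each fixed large $m$, the disjoint events $E_k\cap\{w_k\in O_k\}$ with $\max(m,K_0)\le k\le K$ therefore cover $E$ up to probability $o(1)$. Set $s=s_k$ on the $k$-th of them and $s=1$ elsewhere. The distance in (a) is then at most $C/\ln m+o(1)$. Since $m$ is arbitrary, (a) follows.

*Step 5: the ranking.* If $\gamma$ is uniform on $\Sigma(s)$, then $(\lambda_i\gamma_i/\sum_j\lambda_j\gamma_j)_i$ is uniform on the probability simplex. So the $\gamma_i$ are ordered like independent exponential variables with rates $\lambda_i$. That order is sampling without replacement with weights $\lambda_i$. For $j\notin A\cup\{t\}$ we have $\gamma_j(y_K)\to\gamma_j(x^*)>0$, so such a class is eventually not the runner-up. ∎

To pass to the counter attack, we must exclude that another class overtakes the runner-up during the step (3). Write $\nabla_Q$ for the gradient on a polytope $Q$. Call $x^*$ *acute* if
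$$
\langle\nabla_Q(Z_i-Z_t),\nabla_{Q'}(Z_i-Z_j)\rangle>0
$$
for all $i\in A$, all $j\in(A\cup\{t\})\setminus\{i\}$ and all polytopes $Q,Q'$ containing $x^*$. This holds when the logit gradients near $x^*$ are close to a multiple of one orthonormal system.

**Corollary 4.** *In Theorem 3, let $\eta=0$, let $x^*$ be acute, and fix a sufficiently small $\alpha'a'>0$. Given $E$, the counter attack ends in class $i$ with probability tending to $\lambda_i/\Lambda$. In particular, the return probability tends to $\lambda_{i_0}/\Lambda$.*

*Proof.* Let $i\in A$ and $x^*\in Q$. The logits of $A\cup\{t\}$ are equal at $x^*$ and exceed all others. By acuteness, $x^*+\alpha'a'\nabla_Q(Z_i-Z_t)$ lies in the open region of class $i$ when $\alpha'a'$ is small. There are finitely many such points, and $y_K\to x^*$. So for large $K$ the iterate (3) already has class $\rho(y_K)$. ∎

The limit can be zero. For example, take three consecutive classes on a line and attack from the first to the third. Only the middle class is tied with the target.

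Other counter attacks can be treated with Theorem 3(a). Suppose that $\eta=0$, that $Z$ is affine near $x^*$, and that the counter attack crosses the nearest boundary. It then minimizes $\gamma_i/\|g_i\|$, so the limiting probabilities are proportional to $\lambda_i\|g_i\|$. No angle condition is needed in this case.

The multipliers can be read off the run of the primary attack. This is an instance of the averaging principle for subgradient methods [15].

**Lemma 5.** *Let $\eta=0$ and $i\ne t$. Almost surely on $E$,*
$$
\frac{\sum_{k\le K}\alpha_k\mathbf 1\{\kappa(x_k)=i\}}{\sum_{k\le K}\alpha_k\mathbf 1\{\kappa(x_k)\ne t\}}\longrightarrow\frac{\lambda_i}{\Lambda}.
$$

*Proof.* Put $g_t=0$. For large $k$, the $W$-component of $\nabla F(x_k)$ is $2w_k+\sum_j\lambda_jg_j-a\,g_{\kappa(x_k)}$. Sum the $W$-components of (2) and divide by $\sum_{k\le K}\alpha_k\to\infty$. Since $w_k\to0$ and $\sum\alpha_k\xi_k$ converges, the weighted average of $a\,g_{\kappa(x_k)}$ tends to $\sum_j\lambda_jg_j$. By linear independence, class $i$ has weighted frequency $\lambda_i/a$. ∎

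In the setting of Corollary 4, the limiting return probability therefore equals the weighted share of the attacker's failed iterates that still have the original class.

*Untargeted attacks.* Their feasible set is a union of constraints instead of an intersection. Generically, only two classes meet at a feasible local minimizer (Appendix A.1). Every successful counter attack that stays near it then returns, in line with the 99.94% in [1].

### 2.4 Return Rates

Let $\eta=0$. First let $Z$ be the projection onto the first $c$ coordinates. Up to an isometry and scaling, this covers every affine classifier with orthogonal weight vectors of equal length. For $z=Z(x_0)$, let $\tau$ be the zero of the strictly decreasing function
$$
g(s)=\sum_{i\ne t}(z_i-s)_+-(s-z_t),\qquad\text{and put}\qquad \Pi(z,t)=\frac{\max_iz_i-\tau}{\tau-z_t}. \tag{9}
$$

**Theorem 6.** *Let the input $X_0$ have a density that is invariant under permutations of the first $c$ coordinates. Let $t$ be uniform among the classes other than $i_0$. Let $a$ be a measurable symmetric function of $z$ with $a>2(\max z-\min z)$. The choice $K_0=0$ is allowed, and $\alpha'a'>0$ is arbitrary. Then:*

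*(a) The return rate of the counter attack tends to $\mathbb E\,\Pi(z,t)$.*

*(b) Every sequence of measurable rules $\hat\imath_K$ satisfies*
$$
\limsup_{K\to\infty}\mathbb P\big(\hat\imath_K(y_K)=i_0\big)\le\mathbb E\,\Pi(z,t).
$$

*(c) A rule that sees only the exact minimizer $x^*$ succeeds with probability at most $\mathbb E[1/|A|]$.*

*Proof.* (a) Almost surely the $z_i$ are distinct and differ from $\tau$. Obtain $x^*$ from $x_0$ by replacing $z_t$ with $\tau$ and every other $z_i$ with $\min(z_i,\tau)$. Then
$$
2(x^*-x_0)=\sum_{i\neq t}\lambda_i(e_t-e_i),\qquad\lambda_i=2(z_i-\tau)_+,\qquad\Lambda=2(\tau-z_t)<a .
$$
So (4)–(6) hold with $U=0$, $g_i=e_t-e_i$ and
$$
h=\sum_{i\in A}\lambda_i\gamma_i+a\max\{0,-\min_{i\in A}\gamma_i\},
$$
which is positive for $\gamma\ne0$. Thus $x^*$ is regular, and it is the global minimizer of the convex function $F$. Strong convexity gives
$$
\mathbb E\big[\|x_{k+1}-x^*\|^2\mid x_k\big]\le(1-4\alpha_k+C\alpha_k^2)\|x_k-x^*\|^2+C\alpha_k^2 .
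$$
Supermartingale convergence [18] yields $\mathbb P(E)=1$. For $i\in A$, the point $x^*+s(e_i-e_t)$ has class $i$ for every $s>0$, so Corollary 4 holds for any $\alpha'a'$. Finally $\lambda_{i_0}/\Lambda=\Pi$, and dominated convergence gives (a).

(b) Condition on $t$, on $A$, and on the orbit of $X_0$ under permutations of the coordinates in $A$. Then $X_0=\varpi x_0$ for a fixed $x_0$ and a uniform permutation $\varpi$ of $A$. These permutations fix $x^*$ and every vector of $V$. By symmetry of (2), the output has the law of $\varpi y_K$, where $y_K$ is the output for $x_0$ and is independent of $\varpi$. The original class is the position of the largest entry of $\varpi\lambda$.

Replace the law of $y_K$ by the ideal law of Theorem 3(a). This changes the success probability of every rule by a uniform $o(1)$. Also reveal $s$ to the rule. The pair $(v,s)$ is independent of $\varpi$. Given $(\varpi,v,s)$, the observed $\gamma$ is uniform on $\{\gamma>0:\sum_i(\varpi\lambda)_i\gamma_i<s\}$. These simplices all have the same volume. So the posterior of $\varpi$ is uniform on the permutations satisfying
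$$
\sum_i(\varpi\lambda)_i\gamma_i<s. \tag{10}
$$

Let $\rho$ be the position of the smallest $\gamma_i$. Suppose that $\varpi$ satisfies (10) and puts the largest multiplier at $j$. Exchanging the multipliers at $j$ and $\rho$ does not increase the sum, and this exchange is injective. Hence $\rho$ has at least the posterior probability of $j$. The optimal rule therefore outputs $\rho$, and it succeeds with probability $\Pi$. Averaging with the reverse Fatou lemma proves (b).

(c) Under the same conditioning, $x^*$ is fixed and $i_0$ is uniform on $A$. ∎

Almost surely $\Pi>1/|A|$ when $|A|\ge2$. The optimization error thus tends to zero but keeps information about the original class that the exact minimizer has lost.

Let $R_c=\mathbb E\,\Pi(z,t)$ for $z\sim N(0,I_c)$, with $t$ as in Theorem 6. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. For $\zeta\sim N\big(0,I_m-\frac1{m+1}\mathbf 1\mathbf 1^T\big)$ put
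$$
\omega_m=\mathbb E\Big[\mathbf 1\{\min_i\zeta_i>0\}\,\frac{\max_i\zeta_i}{\sum_i\zeta_i}\Big].
$$

**Theorem 7.** *(a) We have*
$$
R_c=\frac c{c-1}\sum_{m=1}^{c-1}\binom{c-1}m\,\omega_m\int_{\mathbb R}\Phi\Big(\frac s{\sqrt{m+1}}\Big)^{c-1-m}\varphi(s)\,ds. \tag{11}
$$
*In particular, $R_3=\frac78+\frac{3\sqrt3}{8\pi}\ln\frac43$.*

*(b) As $c\to\infty$, $R_c\sim\dfrac{\ln\ln c}{2\ln c}$.*

*(c) Let $z$ instead be standard Gaussian noise plus $\mu\sqrt{2\ln c}\;e_Y$, with a uniform label $Y$ and fixed $\mu\ge0$. Then $\mathbb E\,\Pi(z,t)\to\min\{1,(\mu-1)_+\}$ as $c\to\infty$.*

The proof is in Appendix A.3. In (c), the classification error tends to zero for $\mu>1$, since the largest noise coordinate is asymptotic to $\sqrt{2\ln c}$. For $1<\mu<2$, Theorem 6 shows that every recovery rule still fails on at least a fraction $2-\mu$ of the attacks.

The constant $R_c$ also governs deep networks. Let
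$$
Z(x)=W_{L+1}\,\mathrm{ReLU}\big(W_L\cdots\mathrm{ReLU}(W_1x)\big)+b,
$$
with hidden widths $n$, independent $N(0,1/n)$ weights and an independent $b\sim N(0,I_c)$. Let $X_0$ be independent of the network, have a density, and satisfy $\|X_0\|/\sqrt n\to1$ in probability. Choose $t$ as before.

**Theorem 8.** *Fix $L$ and $c$. Then $\mathbb E\,\Pi(Z(X_0),t)=R_c$. Moreover, for every $\epsilon>0$ there is $a_0$ with the following property. For each fixed $a\ge a_0$ and all large $n$, with probability at least $1-\epsilon$, every local minimizer of $F$ is regular and acute and satisfies*
$$
\big|\lambda_{i_0}/\Lambda-\Pi(Z(X_0),t)\big|\le\epsilon .
$$

The proof is in Appendix A.4. Whichever local minimizer the attack approaches, the limiting return probability of Corollary 4 therefore has mean tending to $R_c$, as $n\to\infty$ and then $a\to\infty$.

## 3 Numerical Evaluation

The closed form gives $R_3\approx0.934$. For ten classes, an approximate evaluation of the terms in (11) gives the values below. No proof depends on them.

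| Number $m$ of classes tied with the target | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Probability | 0.303 | 0.345 | 0.226 | 0.094 | 0.032 |
| Return rate given $m$ | 1 | 0.738 | 0.595 | 0.50 | 0.43 |

About 70% of the targeted attacks end where three or more classes meet. We obtain $R_{10}\approx0.75$, whereas a uniform choice among the tied classes would give about $0.58$.

The value measured on CIFAR10 in [1] is 73.32%. No parameter was fitted to it, but it is only one data point. That experiment used a trained network and the reference optimizer, and [1] does not specify how targets were chosen. The agreement may therefore be partly accidental. We have run no new experiments.

## 4 Conclusion & Outlook

After a targeted CW attack, the runner-up is asymptotically drawn according to the Lagrange multipliers, and at acute minimizers the counter attack lands there. This gives a reason for the loss of return rate that persists however long the attack runs. For orthonormal classifiers and class-symmetric data, no other recovery method avoids the loss.

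Lemma 5 suggests a test on trained networks that needs no model of the logits: compare the return rate with the class frequencies of the failed iterates. Our proof uses $\sigma>0$, so the law of the best iterate without noise remains open. The cases of other $\ell_p$ norms and of active box constraints are also open.

## A Additional Theoretical Considerations

### A.1 Generic Minimizers Are Regular

*Proof of Lemma 1.* Choose a finite hyperplane arrangement such that $Z^0$ is affine on each of its relatively open faces.

*Exceptional biases.* Take a face $M$ and a nonempty set $A$ of classes other than $t$. Suppose that the gradients of $\gamma_i|_M$, $i\in A$, are linearly dependent. Then the image of $M$ under $(Z^0_t-Z^0_i)_{i\in A}$ is a null set in $\mathbb R^A$. So these $\gamma_i$ have a common zero on $M$ only for a null set of $b$. Discard these finitely many null sets and fix $b$.

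*Exceptional inputs.* Add hyperplanes so that $f$ is also affine on each face. For a face $N$ of the finer arrangement, $F|_N$ extends to a strictly convex quadratic on the affine hull of $N$. Its minimizer $m_N(x_0)$ is an affine function of $x_0$ that maps onto this hull. For almost every $x_0$, no $m_N(x_0)$ lies on the relative boundary of its face. Fix such an $x_0$. A local minimizer of $F$ in $N$ equals $m_N(x_0)$, so there are finitely many.

*Local form.* Let $x^*$ be a feasible local minimizer. If $A$ were empty, $f$ would vanish near $x^*$, forcing $x^*=x_0$. So $A\ne\emptyset$.

Let $M$ be the face of the first arrangement containing $x^*$, let $T$ be its direction space, and put $U=T^\perp$. The affine pieces of $Z$ at $x^*$ agree on $M$, and their domains are locally invariant under translation along $T$. Thus $Z-Z(x^*)$ is locally a linear function of the $T$-component plus a positively homogeneous piecewise linear function of $u$.

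Let $g_i\in T$ be the gradient of $\gamma_i|_M$ for $i\in A$. These vectors are independent by the choice of $b$. Let $W$ be their span and $V$ its orthogonal complement in $T$. This gives (4).

Since $f$ vanishes along $V$ near $x^*$, minimality gives $x^*-x_0\perp V$. Write the $W$-component of $2(x^*-x_0)$ as $\sum\lambda_ig_i$. Then (5) and (6) hold with
$$
\chi(u)=2\langle x^*-x_0,u\rangle-\sum_i\lambda_i\psi_i(u),\qquad h=\sum_i\lambda_i\gamma_i+\chi+a\max\{0,-\min_{i\in A}\gamma_i\},
$$
where $\gamma_i$ stands for the right side of (4). Minimality gives $h\ge0$.

*Strict positivity.* Suppose that $h(p)=0$ for some $p\in W\oplus U$. For small $s>0$, the points $x^*+sp$ lie in one face $N$ of the finer arrangement. The function $F(x)-F(x^*)-\|x-x^*\|^2$ is affine on $N$, nonnegative near $x^*$ and zero at $x^*+sp$. It therefore vanishes on $N$, and $m_N(x_0)=x^*$.

By the choice of $x_0$, we get $x^*\in N$. Hence $N\subset M$ and $p\in W$. Moreover,
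$$
s\mapsto f(x^*+sp)=\max\{0,-\min_{i\in A} s\langle g_i,p\rangle\}
$$
is affine in a two-sided neighbourhood of $0$. This forces all $\langle g_i,p\rangle$ to vanish, so $p=0$.

Compactness now gives $h(p)\ge h_0\|p\|$. Evaluating $h$ at $u=0$, $\gamma=e_i$ shows $\lambda_i>0$. Evaluating it at $\gamma=0$ shows $\chi\ge0$. ∎

*The untargeted case.* Let $\eta=0$, and discard the exceptional biases with $i_0$ in place of $t$. Suppose that two classes $i,j$ tie with $i_0$ at a feasible local minimizer $x^*\in M$ of the untargeted problem. Both $M\cap\{Z_i=Z_{i_0}\}$ and $M\cap\{Z_j=Z_{i_0}\}$ are feasible. So the $T$-component of $x^*-x_0$ is parallel to two independent vectors and must vanish. The projection of $x_0$ onto the affine hull of $M$ then lies in a fixed proper affine subspace of that hull. This happens only for a null set of $x_0$.

### A.2 Recurrence near a Regular Minimizer

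*Proof of Lemma 2.* Let $\mathcal A_k$ be generated by $x_0,\dots,x_k$. Fix a large $m$, and let $T$ be the first $k\ge m$ with $x_k\notin B$. On $E$ we have $T=\infty$ for all large $m$. It therefore suffices to prove the almost sure claim on $\{T=\infty\}$.

*The smooth directions.* For $m\le k<T$, equation (6) gives
$$
v_{k+1}=(1-2\alpha_k)v_k-\alpha_k\sigma\xi_k^V,
$$
where $\xi_k^V$ is the $V$-component of $\xi_k$. Choose $\nu>0$ with $\nu/k\le\alpha_k$ for all $k\ge1$ and $\sum k^{2\nu}\alpha_k^2<\infty$. Then $Y_k=\mathbf 1\{T\ge k\}\,k^{2\nu}\|v_k\|^2$ satisfies
$$
\mathbb E[Y_{k+1}\mid\mathcal A_k]\le Y_k+Ck^{2\nu}\alpha_k^2,
$$
so it converges almost surely. Also $\|\xi_k\|\le\ln k$ eventually. Almost surely on $\{T=\infty\}$, we conclude that
$$
\|v_k\|=O(k^{-\nu}),\qquad\big|\|v_{k+1}\|^2-\|v_k\|^2\big|=O(\alpha_kk^{-\nu}\ln k). \tag{12}
$$

*The sharp directions.* Put $q_k=p_k/\alpha_k$. We have $\alpha_k/\alpha_{k+1}=1+O(\alpha_k)$, and $\nabla h$ is bounded and invariant under positive scaling. So for $m\le k<T$,
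$$
\Delta_k:=q_{k+1}-q_k=-\nabla h(q_k)-\sigma_k(\xi_k-\xi_k^V)+r_k .
$$
Here $\sigma\le\sigma_k\le2\sigma$, and $r_k$ is $\mathcal A_k$-measurable with $\|r_k\|\le C(\|p_k\|+\alpha_k)$. By shrinking $B$ and enlarging $m$, we may assume $\|r_k\|\le h_0/2$.

Euler's identity gives $\langle\nabla h(q),q\rangle=h(q)\ge h_0\|q\|$. We also have
$$
\|q+\Delta\|\le\|q\|+\frac{\langle q,\Delta\rangle}{\|q\|}+\frac{\|\Delta\|^2}{2\|q\|}.
$$
Hence $\|q_{k+1}\|-\|q_k\|$ has conditional mean at most $-h_0/4$ once $\|q_k\|$ exceeds a constant. Its absolute value is at most $C+2\sigma\|\xi_k\|$.

Put $H_k=\mathbf 1\{T\ge k\}\,e^{\beta\|q_k\|}$. For small $\beta>0$, the inequality $e^x\le1+x+x^2e^{|x|}$ yields a $\varrho<1$ with
$$
\mathbb E[H_{k+1}\mid\mathcal A_k]\le\varrho H_k+C. \tag{13}
$$
The constants do not depend on $m$. Thus $\sup_k\mathbb EH_k<\infty$. By Markov's inequality and Borel–Cantelli, $\|q_k\|\le\ln^2k$ for all large $k$, almost surely on $\{T=\infty\}$. Together with (12), this shows that $E$ holds almost surely on $\{T=\infty\}$.

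*Positive probability.* The event $\|x_m-x^*\|\le\alpha_m$ has positive probability. Given this event, (13) and the recursion for $v_k$ bound the probability of $T<\infty$ by
$$
C\sum_{k>m}e^{-\beta\varepsilon/\alpha_k}+C\varepsilon^{-2}\sum_{k\ge m}\alpha_k^2 .
$$
This is less than $1$ for large $m$, so $\mathbb P(E)>0$.

*Close visits.* Let $\mathcal C\subset W\oplus U$ be the nonempty open cone on which all right sides of (4) are positive. Call $j$ *good* if $q_j\in\mathcal C$ and $\|q_j\|\le\ln^{-3}j$.

Starting at a large $k$, consider $\lceil\ln^{3n+2}k\rceil$ consecutive blocks of $\lceil\ln^3k\rceil$ steps. Suppose that a block runs from $j$ to $j'+1$ and that $\|q_j\|\le\ln^2j$. Iterating (13) gives $\mathbb E[H_{j'}\mid\mathcal A_j]\le C$. So with conditional probability at least $\frac12$, either $T\le j'$, or $T>j'$ and $\|q_{j'}\|\le C$.

In the second case, $q_{j'+1}$ is conditionally Gaussian with bounded mean and covariance $\sigma_{j'}^2I$. It is then good with probability at least $C^{-1}\ln^{-3n}k$.

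Now consider the event that $T=\infty$, that $\|q_j\|\le\ln^2j$ at the start of every block, and that no block ends at a good index. Its probability is at most $\exp(-C^{-1}\ln^2k)$, which is summable in $k$. Almost surely on $\{T=\infty\}$, the interval $(k,k+2\ln^{3n+5}k]$ therefore contains a good index for all large $k$. Applying this at $k$ and at $k-\ell_k$ gives a good $j$ in each interval of the lemma.

Such an $x_j$ is feasible. By (6) and (12),
$$
D(x_j)\le\|v_j\|^2+C\alpha_j\ln^{-3}j\le\|v_k\|^2+O(\ell_k\alpha_kk^{-\nu}\ln k)+O(\alpha_k\ln^{-3}k).
$$
Both error terms are $o(\delta_k)$. ∎

### A.3 Gaussian Logits

*Proof of Theorem 7.* For (a) and (b), fix $t$, let $z\sim N(0,I_c)$, and set $\Pi=0$ when $z_t$ is the largest logit. By symmetry, $R_c=\frac c{c-1}\mathbb E\,\Pi$.

(a) Fix a set $A\not\ni t$ of size $m\ge1$, and let $\bar z$ be the mean of $z$ over $A\cup\{t\}$. Up to a null event, $A$ is the tied set exactly when $z_i>\bar z$ for $i\in A$ and $z_j<\bar z$ for $j\notin A\cup\{t\}$. In that case $\tau=\bar z$ and $\Pi=\max_A\zeta_i/\sum_A\zeta_i$, where $\zeta_i=z_i-\bar z$.

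The vector $\zeta$, the mean $\bar z\sim N(0,\frac1{m+1})$ and the remaining logits are independent. This gives (11).

Clearly $\omega_1=\frac12$. For $m=2$, the vector $\zeta$ is a positive multiple of $(\cos(\frac\pi3-\phi),\cos(\frac\pi3+\phi))$ with a uniform angle $\phi$. Hence
$$
\omega_2=\frac1\pi\int_0^{\pi/6}\Big(\frac12+\frac{\sqrt3}2\tan\phi\Big)d\phi=\frac1{12}+\frac{\sqrt3}{4\pi}\ln\frac43,
$$
and $R_3=\frac32(\frac12+\omega_2)$.

(b) Put $\beta=\sqrt{2\ln c}$, $\ell=\ln\ln c$ and $\bar\Phi=1-\Phi$. For fixed $s\ge0$, define $q_s$ by $(c-1)\bar\Phi(q_s)=(\ln c)^s$. Since $(\ln\bar\Phi)'(q)\sim-q$, we have
$$
q_s\sim\beta,\qquad q_0-q_s=(s+o(1))\,\ell/\beta .
$$
The bound $\int_q^\infty\bar\Phi\le\bar\Phi(q)/q$ gives
$$
\mathbb E\sum_{i\ne t}(z_i-q_s)_+\le(\ln c)^s/q_s. \tag{14}
$$
Fix $0<\epsilon<\frac14$.

For the upper bound, use Chebyshev's inequality and the Gaussian tail bound. Outside an event of probability $O((\ln c)^{-1-\epsilon})$, we have $|z_t|\le\epsilon\beta$, and at least $\frac12(\ln c)^{1+\epsilon}$ other logits exceed $q_{1+\epsilon}$. Each of them contributes at least $(\epsilon+o(1))\ell/\beta$ to $g(q_{1+2\epsilon})$. So $g(q_{1+2\epsilon})>0$ for large $c$. Then $\tau>q_{1+2\epsilon}$ and
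$$
\Pi\le\frac{q_0-q_{1+2\epsilon}+\sum_{i\ne t}(z_i-q_0)_+}{q_{1+2\epsilon}-\epsilon\beta}.
$$
By (14) and $\Pi\le1$, we get $\mathbb E\,\Pi\le\big(\frac{1+2\epsilon}{1-\epsilon}+o(1)\big)\ell/\beta^2$.

For the lower bound, the right side of (14) is $o(\beta)$ at $s=1-\epsilon$. So with probability tending to one, $g(q_{1-\epsilon})<0$, that is, $\tau<q_{1-\epsilon}$. With probability tending to one we also have $\max z>q_\epsilon$ and $|z_t|\le\epsilon\beta$. On these events,
$$
\Pi\ge\frac{q_\epsilon-q_{1-\epsilon}}{q_{1-\epsilon}+\epsilon\beta}=\Big(\frac{1-2\epsilon}{1+\epsilon}+o(1)\Big)\frac\ell{\beta^2}.
$$
Letting $\epsilon\to0$ proves (b).

(c) Drawing $t$ uniformly from all classes changes the law by $1/c$ in total variation. After this change, $t\ne Y$ with probability tending to one, and $z_t/\beta\to0$ and $z_Y/\beta\to\mu$ in probability. For each $\epsilon>0$, with probability tending to one, all other logits are below $(1+\epsilon)\beta$ and more than $\ln c$ of them exceed $(1-\epsilon)\beta$.

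It follows that $g(s\beta)/\beta$ tends in probability to $+\infty$ for $0<s<1$, and to $(\mu-s)_+-s$ for $s>1$. Hence $\tau/\beta\to\max\{1,\mu/2\}$, while $\max z/\beta\to\max\{1,\mu\}$. Insert these limits into (9) and use $0\le\Pi\le1$. ∎

### A.4 Wide Random Networks

We use the following consequence of the estimates of Bartlett, Bubeck and Cherapanamjeri [17, Sections 2.1 and 2.4]. For fixed depth there are $r_n\to\infty$ and $\epsilon_n\to0$ such that, for each logit and each fixed $x$ of norm $\sqrt n$, with probability tending to one,
$$
\|\nabla Z_i(x)\|\ge2^{-L-1},\qquad\sup_{\|y-x\|\le r_n}\|\nabla Z_i(y)-\nabla Z_i(x)\|\le\epsilon_n. \tag{15}
$$
The supremum is over points of differentiability. Since $Z^0$ is positively homogeneous, (15) also holds at $X_0$, with $r_n/2$ in place of $r_n$.

*Proof of Theorem 8.* With probability tending to one, all weight matrices have norm at most $3$. Condition on $X_0$ and the hidden layers. The logits $z=Z(X_0)$ are then independent centered Gaussians with a common variance, which lies in $[1,C]$ with probability tending to one. Since $\Pi$ is scale invariant, $\mathbb E\,\Pi=R_c$. Also, $\max z-z_t$ is bounded and bounded away from zero in probability.

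The Jacobian at $X_0$ is $J=W_{L+1}M$, where $M$ is independent of $W_{L+1}$ and $\|M\|\le3^L$. The matrix $JJ^T$ has conditional mean $\nu I$, where $\nu=\|M\|_{\mathrm{Frob}}^2/n$, and its entries have conditional variance $O(1/n)$. Thus $JJ^T=\nu I+o(1)$, and (15) gives $\nu\ge4^{-L-1}-o(1)$. Here and below, $o(1)$ is meant in probability, for fixed $a$, uniformly over local minimizers.

Let $x^*$ be a local minimizer. The rule for Clarke gradients of a maximum [19, Proposition 2.3.12] gives
$$
2(x^*-X_0)=\sum_{i\ne t}\mu_iG_i,\qquad G_i\in\partial\gamma_i(x^*),\qquad\mu_i\ge0,\qquad\sum_i\mu_i\le a .
$$
The last inequality is an equality if $f(x^*)>0$. Furthermore, $\mu_i>0$ only if $Z_i(x^*)$ equals $\tau':=\max_jZ_j(x^*)$.

In particular $\|x^*-X_0\|\le Ca$, so (15) applies. It gives $G_i=J^T(e_t-e_i)+o(1)$ and
$$
Z(x^*)=z+\frac\nu2\sum_{i\neq t}\mu_i(e_t-e_i)+o(1).
$$
Reading this coordinate by coordinate, we obtain
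$$
\frac\nu2\mu_i=(z_i-\tau')_++o(1),\qquad\tau'-f(x^*)=z_t+\frac\nu2\sum_i\mu_i+o(1). \tag{16}
$$

If $f(x^*)>0$, then $\tau'$ is attained by a class other than $t$, so $\tau'\le\max z+o(1)$. By (16), this forces $\nu a/2\le\max z-z_t+o(1)$. For large $a_0$ and large $n$, this has probability at most $\epsilon/2$.

Outside that event all local minimizers are feasible. By Lemma 1 they are almost surely regular, and $\mu=\lambda$ by (7). Now (16) gives $g(\tau')=o(1)$. Since $g$ has slope at most $-1$, we get $\tau'=\tau+o(1)$. Together with $\tau-z_t\ge(\max z-z_t)/2$, this yields $\lambda_{i_0}/\Lambda=\Pi(z,t)+o(1)$.

Finally, by (15), the inner products in the definition of acuteness equal $\nu\langle e_i-e_t,e_i-e_j\rangle+o(1)\ge\nu-o(1)$, which is positive. ∎
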